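# Beyond the Subspace Dimension: How Many True Neighbors Greedy Sparse Subspace Clustering Recovers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Generalized orthogonal matching pursuit (GOMP) selects $p$ neighbors per iteration in sparse subspace clustering. For $N$ noisy points near $d$-dimensional subspaces of $\mathbb R^n$, the iteration-wise recovery theorem of Wu, Huang, Li, Liu and Gau covers $\lceil d/p\rceil$ iterations. It requires affinity $O(1/\log N)$ and $n\gtrsim d^2\log N$. We prove an iteration-wise bound that, for large clusters and fixed noise level, covers order $\sqrt{nd}/\log N$ neighbors and allows constant affinity. The reason is that noise regularizes the residual and keeps it correlated with the true subspace. In high dimension this order is optimal: we find the time of the first false neighbor, with its exact constant, and the limiting angle of deviation of the residual. We also show that the earlier bound can fail at very small noise, and give a stopping rule that is safe at every noise level.**

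## I. Introduction

### A. Motivation

Subspace clustering asks for the partition of a data set into groups that lie near unknown linear subspaces. Sparse subspace clustering (SSC) [2] regresses each point on the others, joins it to the points used in the regression, and applies spectral clustering to the resulting graph. A useful regression must return many neighbors from the correct cluster and few from elsewhere.

Noisy $\ell_1$ regression was analyzed in [3]. Orthogonal matching pursuit (OMP) was analyzed without noise in [4], [5] and with bounded noise in [6]. For Gaussian noise, Tschannen and Bölcskei [7] proved that OMP makes no false selection at affinity $O(1/\log N)$. They allow $s\lesssim d/\log(eN_t/s)$ iterations, where $N_t$ is the number of other points in the cluster. They also argue that going much beyond $d$ iterations forces false selections.

Wu et al. [1] replaced OMP by GOMP [8]. Their main result, Theorem 3.1, bounds the probability that iteration $m$ yields at least $k_m$ true neighbors, for up to $\lceil d/p\rceil$ iterations. They leave open the analysis of the angle between the residual and the true subspace.

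Other selection rules have their own guarantees. Thresholding [9], which is a single GOMP iteration, can return many neighbors, and the noiseless method of [10] has an affinity condition that improves with sample size. However, we know of no published semi-random guarantee for OMP or GOMP once the residual is formed from $d$ or more neighbors.

### B. Paper Contributions

1. We prove an iteration-wise recovery bound with no cap at $\lceil d/p\rceil$ (Theorem 3.1). It allows constant affinity and noise stronger than the signal. Its second part accounts for the effect of false neighbors on later residuals.
2. We give a stopping rule that excludes false neighbors at every noise level (Corollary 3.2).
3. We determine, with matching upper and lower bounds, how many neighbors precede the first error. We also obtain the angle of deviation in closed form (Theorem 3.3).

Section II describes the algorithm and the mechanism. Section III states the results, Section IV gives examples, and Section V contains the proofs. Section VI concludes, and the appendix proves the supporting statements.

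## II. SSC-GOMP Past the Subspace Dimension

### A. Neighbor Selection

Fix a target point $y_0$ whose subspace $S$ has dimension $d$. The $N_t$ other points of its cluster are *true*. The remaining $N_f\ge1$ points, from subspaces $S_k$ of dimensions $d_k$, are *false*. Let $P$, $P^\perp$ and $P_k$ be the projections onto $S$, $S^\perp$ and $S_k$. Write $P_W$ for the projection onto any other subspace $W$.

For an index set $\Lambda$, let $r_\Lambda$ be the component of $y_0$ orthogonal to $\{y_j:j\in\Lambda\}$. GOMP starts from $\Lambda_0=\emptyset$ and $r_0=y_0$. Iteration $m$ adds the *batch* of $p$ unselected indices $j\ne0$ with the largest *scores* $|\langle y_j,r_{m-1}\rangle|$, breaking ties by index. It then sets $r_m=r_{\Lambda_m}$. The case $p=1$ is OMP. The angle of deviation (AoD) [1], [6] is defined by
$$\tan\phi(r)=\|P^\perp r\|/\|Pr\|.$$

### B. Why Do True Neighbors Keep Coming?

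The following explanation is only motivation. Let $a_0=Py_0$, and let $A$ hold the projections onto $S$ of the selected true neighbors. In high dimension their noise vectors are nearly orthogonal, each of norm about $\sigma$. Least squares therefore nearly minimizes
$$\|a_0-Aw\|^2+\sigma^2\|w\|^2 .$$
This is the familiar link between noise and ridge regression [11]. A ridge residual does not vanish when the columns of $A$ span $S$. Hence $Pr_m$ survives after $d$ selections and continues to favor true points.

## III. Theoretical Results

We use the semi-random model of [1], in which $y_j=x_j+e_j$ and the subspaces are fixed.

***Assumption 1:*** The signals $x_j$ are independent, and each is uniform on the unit sphere of its subspace. □

***Assumption 2:*** The noise vectors $e_j$ are independent $\mathcal N(0,\sigma^2I/n)$, independent of the signals, with $\sigma>0$. □

The affinity is $\operatorname{aff}(S,S_k)=\|PP_k\|_F/\sqrt{\min(d,d_k)}$. The letters $c,C$ denote positive absolute constants, and $c_0$ is a fixed small absolute constant.

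Consider $M$ iterations, so that $K=pM\le N_t$ neighbors are selected. Let $F\ge0$ be the number of false neighbors tolerated, and let $\lambda\ge\log N$ be a confidence parameter. Define
$$H=K\log\frac{eN_t}{K}+(F+1)\lambda,\qquad \ell=\min\Big\{d,\log\frac{N_t}{H}\Big\},$$
$$\Gamma=\sigma+\frac{H}{\sigma d}\,\mathbf 1(H>c_0d),\qquad \eta=(1+\sigma)\,\Gamma\sqrt{d/n}.$$

***Theorem 3.1 (Iteration-Wise Recovery Rate):*** Suppose $n\ge2d$ and $N_t\ge CH$.

(a) Take $F=0$ and put $\bar\alpha=\max_k\{\operatorname{aff}(S,S_k)+\|PP_k\|\sqrt{\lambda/d_k}\}$. If
$$\bar\alpha+\eta\le c\sqrt{\ell/\lambda},\tag{3.1}$$
then all $K$ selected neighbors are true with probability at least $1-Ce^{-\lambda}$.

(b) Given integers $0\le k_m\le p$, take $F=\sum_{m\le M}(p-k_m)$. Let $\mu$ be the maximum of $\|PP_W\|$ over sums $W$ of at most $F+1$ false subspaces. Let $d_{\min}\le d$ be the least dimension of all the subspaces, and put
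$$D=d+(F+1)\lambda,\qquad \gamma=\frac{\mu\sqrt d+(\eta+\sqrt{d/n})\sqrt D}{\sqrt{d_{\min}}}.$$
If $\gamma\le c$, then iteration $m$ yields at least $k_m$ true neighbors for every $m\le M$, with probability at least
$$1-Ce^{-\lambda}-\sum_{m:\,k_m>0}\left(\frac{eN_f\,e^{-c\ell/\gamma^2}}{p-k_m+1}\right)^{p-k_m+1}.\tag{3.2}$$

*[Proof]:* See Section V-A. □

To read part (a), take $\lambda=3\log N$. Suppose that all dimensions are much larger than $\log N$ and that $N_t/H$ is at least a fixed power of $N$. Then the right side of (3.1) is bounded below by a constant. Up to constants depending on that power, it suffices that
$$\operatorname{aff}\lesssim1,\qquad n\gtrsim\sigma^2(1+\sigma)^2d,\qquad K\lesssim\frac{d+\min(\sigma,1)\sqrt{nd}}{\log N}.$$
The subspaces may intersect. The term $\min(\sigma,1)\sqrt{nd}$ has no counterpart in [1] or [7].

By comparison, [1] assumes $\operatorname{aff}\le1/(4\log N)$, $n\gtrsim d^2\log N$ and $\sigma<2/3$. For fixed $p$ and $N_f\asymp N$, its bound is informative only when $d=O(\log N)$. Since $\bar\alpha\le2\sqrt\lambda\max_k\operatorname{aff}(S,S_k)$, those assumptions control every term of (3.1) up to constants, except $H/(\sigma d)$. Proposition 4.1 shows that some such term is necessary. The following stopping rule, in the spirit of correlation-based rules [12], avoids false neighbors without it.

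***Corollary 3.2 (Global Recovery Rate):*** Let $F=0$, $n\ge\max(2d,C\lambda)$, $N_t\ge CH$ and $\bar\alpha\le c\sqrt{\ell/\lambda}$, with $\sigma$ arbitrary. Run at most $M$ iterations. Halt at the first batch containing a point with
$$|\langle y_j,r_{m-1}\rangle|\le C_1\sqrt{\lambda/n}\,\|y_j\|\,\|r_{m-1}\|,\tag{3.3}$$
and discard that batch. Here $C_1$ is a suitable absolute constant. With probability at least $1-Ce^{-\lambda}$, every retained neighbor is true. If also $\eta+\sqrt{d/n}\le c\sqrt{\ell/\lambda}$, then all $K$ neighbors are retained on the same event.

*[Proof]:* See Section V-B. □

If the hypotheses hold for every cluster with $\lambda=3\log N$, a union bound covers all $N$ targets with probability at least $1-CN^{-2}$.

The next theorem locates the first error when no stopping rule is used.

***Theorem 3.3 (Exact Recovery Horizon and AoD):*** Fix $p$, $\sigma>0$, $\alpha\ge0$ and $\rho$ with $\alpha^2<\rho\le1$. Let $n\to\infty$ and let all subspaces have dimension $d$. Suppose that $\max_k|\operatorname{aff}(S,S_k)-\alpha|\to0$ and
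$$\log N=o(d),\quad d\log^2N=o(n),\quad N_t=\sqrt{nd}\,N^{\rho+o(1)},\quad N_f=N^{1-o(1)}.$$
Put
$$K_0=\frac{\sqrt{nd}}{2\rho\log N},\qquad \tau_*=\operatorname{arsinh}\left(\sigma\sqrt{\frac{\rho-\alpha^2}{1-\alpha^2+\sigma^2(1-\rho)}}\right).\tag{3.4}$$

(a) The number of neighbors selected before the first batch containing a false one, divided by $K_0$, converges in probability to $\tau_*$.

(b) Fix $0<\tau_0<\tau_1<\tau_*$ and $\varepsilon>0$, and consider the iterations with $pm/K_0\in[\tau_0,\tau_1]$. With probability tending to one, the ratio of $\tan\phi(r_m)$ to
$$\frac1\sigma\sqrt{\frac nd}\,\sinh\frac{pm}{K_0}$$
is at most $1+\varepsilon$ for all of them, and at least $1-\varepsilon$ for all but a fraction $\varepsilon$.

*[Proof]:* See Section V-C. □

Here $K_0/d\to\infty$, so the first error comes long after $d$ selections. The horizon does not depend on $p$. To first order, GOMP with fixed $p$ finds as many error-free neighbors as OMP, in $p$ times fewer iterations.

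## IV. Examples

### A. Many More Than $d$ Neighbors

Take two equal clusters with $N=d^3$, $n=d^2$ and $\sigma=1$. Let the subspaces share $d/4$ dimensions and be otherwise orthogonal. Then $\alpha=\rho=1/2$, and Theorem 3.3 gives asymptotically about $0.14\,d^{3/2}/\log d$ true neighbors before the first error. Neither [1] nor [7] applies.

Part (b) of Theorem 3.1 is useful for large batches. Take two equal clusters of dimension $d\ge\log N$, with $M$ fixed, $p\asymp N/\log^2N$ and $n$ sufficiently large. Then $\ell\asymp\log\log N$, so (3.1) needs vanishing affinity. If $\mu$ is a small constant, (3.2) still shows that 90% of every batch is true with probability tending to one.

### B. Very Small Noise

***Proposition 4.1:*** Fix $d\ge5$ and $p=1$. Take two orthogonal $d$-dimensional subspaces with $N/2$ points each, and let $n=\lceil\log^2N\rceil$ and $\sigma=n^{-4}$. With probability tending to one as $N\to\infty$, one of the first five selected neighbors is false.

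*[Proof]:* See Appendix D. □

This example satisfies Assumptions 1–3 of [1] for large $N$. The bound (3.4) of that paper, read with an absolute constant $c$, tends to one for $M=5$ and $k_m=1$. It therefore cannot hold as stated. Step (5.37) of its proof treats a subspace selected using the target as independent of the target. We use no result of [1].

## V. Proofs

We use three standard facts. For the matrix bounds, see [13, Cor. 5.35, Thms. 5.39 and 5.58]. For $u\ge1$, each deviation bound fails with probability at most $2e^{-u}$.

- **(F1)** If $x$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathbb Ee^{\langle x,v\rangle}\le e^{\|v\|^2/(2d)}$. A 1-Lipschitz function of $x$ lies within $C\sqrt{u/d}$ of its mean.
- **(F2)** A $q\times s$ standard Gaussian matrix maps every unit vector to a vector of norm within $\sqrt s+\sqrt{2u}$ of $\sqrt q$.
- **(F3)** A matrix with $s$ independent columns, uniform on the unit sphere of $\mathbb R^d$, maps every unit vector to a vector of norm within $C\sqrt{(s+u)/d}$ of $1$.

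As in [5], [7], we use the *restricted run*, which is GOMP on the true points alone. It is independent of the false points, and it agrees with the actual run until a false point is selected.

Let $O$ be an independent Haar element of $\mathrm O(S)\times\mathrm O(S^\perp)$. Applying $O$ to the target's cluster preserves its law and all restricted scores. When scoring false points against the restricted run, we may therefore replace every $r_m$ by $Or_m$.

### A. Proof of Theorem 3.1

Call $\Lambda$ *admissible* if it has at most $K$ true and at most $F$ false indices. There are at most $(eN_t/K)^KN^F\le e^{H-\lambda}$ such sets. Put
$$t(r)=\tfrac13\sqrt{\ell/d}\,\|Pr\|,\qquad s_k(r)^2=\frac{\|P_kr\|^2}{d_k}+\frac{\sigma^2\|r\|^2}{n}.$$

***Lemma 5.1:*** Suppose $N_t\ge CH$. With probability at least $1-e^{-\lambda}$, for every admissible $\Lambda$, at least $p$ true points outside $\Lambda$ satisfy $|\langle y_j,r_\Lambda\rangle|\ge t(r_\Lambda)$.

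*[Proof]:* See Appendix A. □

***Lemma 5.2:*** Suppose $n\ge2d$. With probability at least $1-Ce^{-\lambda}$, the following hold for $r=r_\Lambda$ and every admissible $\Lambda$.

(a) If $F=0$ and $\eta\le c$, then $Pr\ne0$ and $\tan\phi(r)\le C\Gamma$.

(b) If $\gamma\le c$, then $Pr\ne0$ and $s_k(r)\le C\gamma\|Pr\|/\sqrt d$ for every false subspace $S_k$.

*[Proof]:* See Appendix B. □

*Part (a).* By (F1), every false signal has $\|Px_j\|\le C\bar\alpha$, except with probability $Ce^{-\lambda}$. The two components of a restricted residual $r$ have uniform directions, independent of the false points. Apply (F1) and the Gaussian tail bound, with a union bound over at most $N^2$ pairs of a false point and an iteration. Except with probability $Ce^{-\lambda}$, all these pairs satisfy
$$|\langle y_j,r\rangle|\le C\sqrt\lambda\left(\frac{\bar\alpha\|Pr\|}{\sqrt d}+\frac{\|P^\perp r\|+\sigma\|r\|}{\sqrt n}\right).\tag{5.1}$$
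Since $\ell\le\lambda$, condition (3.1) gives $\eta\le c$. By Lemma 5.2(a) and $\Gamma\ge\sigma$, the right side of (5.1) is at most $C\sqrt{\lambda/d}\,(\bar\alpha+\eta)\|Pr\|<t(r)$. By Lemma 5.1, no false point enters a batch.

*Part (b).* Call $r$ *safe* if it satisfies the conclusion of Lemma 5.2(b). For a fixed safe $r$ and an independent false point from $S_k$, (F1) gives
$$\Pr\{|\langle y_j,r\rangle|\ge t(r)\}\le2e^{-t(r)^2/(2s_k(r)^2)}\le e^{-c\ell/\gamma^2}=:q.$$
The factor 2 is absorbed because $\ell\ge1$ and $\gamma$ is small.

Work on the events of both lemmas, and let $m$ be the first iteration with fewer than $k_m$ true neighbors. Then $\Lambda_{m-1}$ is admissible, so $r_{m-1}$ is safe. Batch $m$ contains a set $J$ of $s=p-k_m+1$ false points. By Lemma 5.1, each has score at least $t(r_{m-1})$.

No member of $J$ was selected earlier. Hence $r_{m-1}$ equals the residual of the run with $J$ deleted. For fixed $J$, that residual is independent of the points in $J$. The probability that it is safe and that all these points reach its threshold is at most $q^s$. Summing over $m$ and over at most $(eN_f/s)^s$ sets $J$ proves (3.2). □

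### B. Proof of Corollary 3.2

Since $n\ge C\lambda$, all points have $\|y_j\|\asymp1+\sigma$, except with probability $Ce^{-\lambda}$. Neither Lemma 5.1 nor (5.1) restricts $\sigma$.

Consider a false point in the first batch that contains one. Its score is at least $t(r)$. By (5.1), it is also at most $t(r)/2+C(1+\sigma)\sqrt{\lambda/n}\,\|r\|$. The score is therefore at most $2C(1+\sigma)\sqrt{\lambda/n}\,\|r\|$. For large $C_1$, rule (3.3) discards the batch.

Under the additional condition, Lemma 5.2(a) bounds the right side of (3.3) by $C\sqrt{\lambda/d}\,(\eta+\sqrt{d/n})\|Pr\|<t(r)$. No batch is then discarded. □

### C. Proof of Theorem 3.3

In this subsection redefine $\ell=\rho\log N$, and allow constants to depend on the fixed parameters. Put
$$T=\tau_*+2,\quad \delta=p/K_0,\quad M=\lceil T/\delta\rceil,\quad F=0,\quad\lambda=3\log N.$$
Then $H=O(\sqrt{nd})=o(n)$ and $d=o(K)$. We follow the restricted run in the time $\tau=m\delta$.

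For the target and the true points, set
$$a_j=Py_j,\quad b_j=P^\perp y_j,\quad \xi_j=\sqrt d\,\langle a_j,a_0\rangle,\quad \zeta_j=\sqrt n\,\langle b_j,b_0\rangle/\sigma^2 .$$
With $\kappa=\sigma^2\sqrt{d/n}\to0$, define
$$v_m=\frac{Pr_m}{\kappa},\qquad \theta_m=v_m+\frac{P^\perp r_m}{\sigma},\qquad E_m=\frac{\|r_m\|^2-\|b_0\|^2}{\kappa}.$$
A *scaled score* is a score multiplied by $\sqrt n/\sigma^2$. Let $t_m$ be the least scaled score in batch $m+1$.

***Lemma 5.3:*** With probability tending to one, the following hold uniformly over sets $\Lambda$ of at most $K$ true indices.

(i) Every $\|a_j\|$ is $1+o(1)$. The Gram matrix of $(b_j)_{j\in\Lambda\cup\{0\}}$ is $\sigma^2(I+o(1))$ in operator norm.

(ii) For every unit $u\in S$, we have $\sum_{j\in\Lambda}(d\langle a_j,u\rangle^2+\zeta_j^2)\le2\ell|\Lambda|+o(\sqrt{nd})$.

(iii) Given the run, the probability that a fresh true point has scaled score above $t_m$ against $r_m$ for some $m<M$ is at most $e^{-(1+o(1))\ell}$.

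*[Proof]:* See Appendix C. □

We condition on a true cluster with these properties.

*Step 1: Gaussian form of the scores.* Let $y$ be independent of the run. Suppose its components in $S$ and $S^\perp$ have independent uniform directions and norms $a+o(1)$ and $b+o(1)$. Represent the directions by $Pz$ and $P^\perp z$, with $z$ standard Gaussian. Outside an event of probability $O(N^{-2})$, for all $m$,
$$\frac{\sqrt n}{\sigma^2}\langle y,r_m\rangle=\big\langle z,(aP+\tfrac b\sigma P^\perp)\theta_m\big\rangle+o(\sqrt\ell\,\|\theta_m\|).\tag{5.2}$$
Indeed, $\|Pz\|\sim\sqrt d$ and $\|P^\perp z\|\sim\sqrt n$, while $\langle z,P\theta_m\rangle$ and $\langle z,P^\perp\theta_m\rangle$ are $O(\sqrt\ell\,\|\theta_m\|)$.

A fresh true point has $(a,b)=(1,\sigma)$, except with probability $O(N^{-2})$. So (iii) gives
$$\Pr\big\{\exists m:\ |\langle z,\theta_m\rangle|>t_m+o(\sqrt\ell\,\|\theta_m\|)\big\}\le e^{-(1+o(1))\ell}.\tag{5.3}$$
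By (i), $\|P^\perp r_m\|\ge\sigma-o(1)$. Comparing (5.3) with the Gaussian tail for a single $m$ gives
$$\frac{t_m^2}{2\ell}\ge(1-o(1))\|\theta_m\|^2\ge(1-o(1))(1+\|v_m\|^2).\tag{5.4}$$

*Step 2: Energy removed by a batch.* We use a determinant argument of elliptical-potential type [14]. Let $W_m$ be the Gram matrix of batch $m+1$ after the earlier neighbors are projected out. It is a Schur complement of the Gram matrix of the selected points, so (i) gives $W_m\succeq\sigma_-^2I$ with $\sigma_-=\sigma-o(1)$.

The product of the $\det W_m$ is the Gram determinant of all $K$ neighbors. The Gram matrix of their $a_j$ has rank at most $d$ and trace at most $2K$. By (i) and the arithmetic–geometric mean inequality,
$$\sum_{m<M}\log\frac{\|W_m\|}{\sigma_-^2}\le o(K)+d\log\Big(1+\frac{2K}{d\sigma^2}\Big)=o(M).$$
The summands are nonnegative, so $\|W_m\|=\sigma^2+o(1)$ for all but $o(M)$ steps.

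Let $\beta_m$ list the inner products of the batch with $r_m$. The squared residual drops by $\beta_m^TW_m^{-1}\beta_m$. Thus, for all but $o(M)$ steps,
$$E_m-E_{m+1}\ge(1-o(1))\,\delta\,\frac{t_m^2}{2\ell}.\tag{5.5}$$

*Step 3: Least-squares relations.* Drop the index $m$. Let $A,B,\xi,\zeta$ collect the $a_j,b_j,\xi_j,\zeta_j$ of the selected points. Define
$$f=\frac{\|\xi\|^2}{\sqrt{nd}},\quad g=\frac{\xi^T\zeta}{\sqrt{nd}},\quad h=\frac{\|\zeta\|^2}{\sqrt{nd}},\quad R=\tau-h,\quad U=1-g,$$
and $\Sigma=\sqrt{d/n}\,AA^T$. Then $f=\langle a_0,\Sigma a_0\rangle$, and (ii) gives $\|\Sigma\|\le R+o(1)$.

The least-squares coefficient vector $w$ satisfies
$$a_0-\kappa v=Aw,\qquad B^TBw=\frac{\sigma^2}{\sqrt n}\big(\sqrt d\,A^Tv+\zeta\big).$$
Solve the second equation using (i), and pair the first with $a_0$. Since $f$, $h$ and $\|\Sigma\|$ are bounded,
$$U=\langle\Sigma a_0,v\rangle+o(1+\|v\|).\tag{5.6}$$

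Let $\Pi$ project onto the orthogonal complement of the selected points. For fixed real $\beta$ and any $w$,
$$\|a_0-Aw\|^2\ge2\kappa\beta\langle a_0,a_0-Aw\rangle-\kappa^2\beta^2\|a_0\|^2.$$
For $u\in\{0,1\}$, add $\|ub_0-Bw\|^2$, use $\|Bw\|^2\ge\sigma_-^2\|w\|^2$, and minimize over $w$. This gives
$$\frac{\|\Pi(a_0+ub_0)\|^2-u\|b_0\|^2}{\kappa}\ge2\beta-\frac{\|\beta\xi+u\zeta\|^2}{\sqrt{nd}}-o(1).$$
The case $u=1$ yields
$$E\ge2\beta U-\beta^2R-h-o(1).\tag{5.7}$$
Next, $2\langle a_0,r\rangle=\|\Pi a_0\|^2+\|r\|^2-\|\Pi b_0\|^2$. For fixed $\tau>0$, the case $u=0$ with $\beta=1/\tau$ therefore yields
$$2\langle a_0,v\rangle\ge E+\|\Pi a_0\|^2/\kappa\ge E+1/\tau-o(1).\tag{5.8}$$

*Step 4: The inequalities determine the limit.* Take any sequence of clusters satisfying Lemma 5.3. We identify every subsequential limit, so our conclusions hold uniformly over such clusters.

By (ii), increments of $\left(\begin{smallmatrix}f&g\\g&h\end{smallmatrix}\right)$ are positive semidefinite, with trace at most the elapsed time plus $o(1)$. Along a subsequence, $f,g,h$ thus converge uniformly on $[0,T]$ to Lipschitz functions, for which we keep the same names. Almost everywhere, $f'\le R'$ and $g'^2\le f'h'$. Consequently
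$$\mathcal D=\begin{pmatrix}R'&g'\\g'&h'\end{pmatrix}\succeq0,\qquad \operatorname{tr}\mathcal D=1.$$

The sequence $E_m$ is nonincreasing, and it is bounded below by (5.7) with $\beta=0$. While it is positive, (5.8) gives $\|v_m\|\ge E_m/3$. By (5.4) and (5.5), $1/E_m$ then grows by at least $\delta/10$ in all but $o(M)$ steps. So $E_m$ is bounded above at each positive time. By Helly's selection theorem, it converges along a further subsequence to a finite nonincreasing function $E$ on $(0,T]$.

We have $R(\tau)>0$ for $\tau>0$. Otherwise $f=g=0$, and (5.7) would force $E=\infty$. Optimizing (5.7) over $\beta$ gives
$$E\ge\Phi:=U^2/R-h\ge1/\tau-\tau.\tag{5.9}$$
For the last inequality, take $\beta=1/\tau$ and use $\beta^2R+2\beta g+h\le\tau(1+\beta^2)$.

Sum (5.5) over any time interval, and use (5.4), (5.6), (5.8) and Fatou's lemma. Almost everywhere,
$$E'\le-1-\max\{0,\ U/R,\ (E+1/\tau)/2\}^2.\tag{5.10}$$
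The singular part of $dE$ is nonpositive because $E$ is nonincreasing.

We claim that $E\le1/\tau$ on $(0,1]$. There $E\ge0$ by (5.9). By (5.10), the function $\psi=\tau E-1$ is nonincreasing and satisfies $\psi'\le-\psi^2/(4\tau)$. If $\psi(\tau)>0$, then $1/\psi(\tau)\ge\frac14\log(\tau/s)$ for every $0<s<\tau$, which is impossible. The claim and (5.9) give $0\le E-\Phi\le\tau$ on $(0,1]$.

Consider the maximal initial interval on which $U>0$, and put $\beta=U/R$. On this interval,
$$\Phi'=-(\beta,1)\,\mathcal D\,(\beta,1)^T\ge-(1+\beta^2)\ge E'.$$
Thus $E-\Phi$ is nonnegative, is nonincreasing, and tends to zero as $\tau\downarrow0$. It vanishes identically. Equality above forces $\mathcal D$ to be the projection onto $(\beta,1)^T$, so
$$R'=\frac{U^2}{U^2+R^2},\qquad U'=-\frac{UR}{U^2+R^2},\qquad R(0)=0,\quad U(0)=1.$$
It follows that $U^2+R^2=1$ and $R'=1-R^2$. Also $f'h'\ge g'^2=R'h'$ with $h'>0$, so $f'=R'$. Therefore
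$$f=R=\tanh\tau,\qquad U=\operatorname{sech}\tau,\qquad E=\coth\tau-\tau.$$
Since $U$ stays positive, these formulas hold on all of $(0,T]$.

We draw three consequences for the run. First,
$$\|\Sigma a_0-Ra_0\|^2\le\|\Sigma\|f-2Rf+R^2+o(1)=o(1).$$
So (5.6) becomes, uniformly on $[0,T]$,
$$\operatorname{sech}\tau=\tanh\tau\,\langle a_0,v_m\rangle+o(1+\|v_m\|).\tag{5.11}$$

Second, fix $\tau_0>0$. For $\tau\ge\tau_0$, we have $\sigma_-^2(1+\|w\|^2)\le\|r_m\|^2\le\sigma^2+o(1)$. Hence $\|w\|=o(1)$ and
$$\|P^\perp r_m-b_0\|=o(1).\tag{5.12}$$

Third, (5.4) and (5.11) give $t_m^2/(2\ell)\ge\coth^2\tau-o(1)$ on $[\tau_0,T]$. The total energy drop there is $\int_{\tau_0}^T\coth^2\tau\,d\tau+o(1)$. By (5.5), all but $o(M)$ of these steps must satisfy
$$\frac{t_m^2}{2\ell}=\coth^2\tau+o(1),\qquad \|v_m\|=\frac1{\sinh\tau}+o(1).\tag{5.13}$$
Since $\tan\phi(r_m)=\|P^\perp r_m\|/(\kappa\|v_m\|)$, relations (5.11)–(5.13) prove part (b) for the restricted run.

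*Step 5: No error before $\tau_*$.* We use two Gaussian inequalities, valid for any seminorm $\|\cdot\|_*$ and centered Gaussian vector $Z$.

- Anderson's inequality [15]: $\Pr\{\|Z\|_*>1\}$ is nondecreasing in the covariance of $Z$, in the semidefinite order.
- The S-inequality [16]: if $\Pr\{\|Z\|_*>1\}\le\Pr\{|z_1|>a\}$ with $z_1$ standard normal, then $\Pr\{\|Z\|_*>s\}\le\Pr\{|z_1|>sa\}$ for all $s\ge1$.

Put $\nu^2=1-\alpha^2+\sigma^2$ and
$$\Theta=\alpha P+\frac\nu\sigma P^\perp,\qquad \chi(\tau)=\alpha^2\operatorname{sech}^2\tau+\frac{\nu^2}{\sigma^2}\tanh^2\tau.$$
The function $\chi$ is strictly increasing, and $\chi(\tau_*)=\rho$.

By (F1), (F2) and $\log N=o(d)$, with probability tending to one all false points have $\|Py_j\|=\alpha+o(1)$ and $\|P^\perp y_j\|=\nu+o(1)$. Condition on such points. Then (5.2) applies to each $O^Ty_j$, with leading term $\langle z,\Theta\theta_m\rangle$.

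Fix $\tau_1<\tau_*$ and $\varepsilon>0$. We divide $[0,\tau_1]$ into a bounded number of windows. To each we attach a subspace $\mathcal H$ such that
$$\|\Theta\theta\|^2\le\chi(\tau_1)\|\theta\|^2\ \text{ on }\mathcal H,\qquad \operatorname{dist}(\theta_m,\mathcal H)\le\varepsilon\|\theta_m\|\ \text{ in the window}.$$
For a short first window take $\mathcal H=S$. This works because (5.11) makes $\|v_m\|$ large, while $\|P^\perp r_m\|\le\|y_0\|=O(1)$. For a later, sufficiently short window ending at $\tau$, take
$$\mathcal H=(S\cap a_0^\perp)\oplus\operatorname{span}\Big\{\frac{a_0}{\|a_0\|\sinh\tau}+\frac{b_0}{\|b_0\|}\Big\}.$$
The distance bound follows from (5.11) and (5.12). The map $\Theta$ keeps the two summands orthogonal and multiplies squared norms on them by $\alpha^2$ and $\chi(\tau)$.

Within a window, let $\theta'_m$ be the projection of $\theta_m$ onto $\mathcal H$, and put $\|z\|_*=\max_m|\langle z,\theta_m'\rangle|/t_m$. By (5.4), replacing $\theta_m$ by $\theta'_m$ changes $\langle z,\theta_m\rangle$ and $\langle z,\Theta\theta_m\rangle$ by at most $C\varepsilon t_m$ for all $m$, except with probability $O(N^{-2})$. So (5.3) gives
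$$\Pr\{\|z\|_*>1+C\varepsilon\}\le e^{-(1+o(1))\ell}.$$

The covariance of $(\langle z,\Theta\theta_m'\rangle)_m$ is at most $\chi(\tau_1)<1$ times that of $(\langle z,\theta'_m\rangle)_m$. By Anderson's inequality, a given false point reaches a threshold in the window with probability at most
$$\Pr\Big\{\|z\|_*>\frac{1-C\varepsilon}{\sqrt{\chi(\tau_1)}}\Big\}+O(N^{-2}).$$
For small $\varepsilon$, the S-inequality bounds the first term by
$$\exp\Big(-\frac{(1-C\varepsilon)^2+o(1)}{(1+C\varepsilon)^2}\cdot\frac{\rho\log N}{\chi(\tau_1)}\Big)=o(1/N),$$
since $\chi(\tau_1)<\rho$. A union bound over false points and windows excludes errors up to time $\tau_1$. This also transfers part (b) to the actual run.

*Step 6: An error just after $\tau_*$.* Fix $\tau_2\in(\tau_*,T)$. Using only the true cluster, choose $m$ satisfying (5.13) with $m\delta\to\tau_2$. Since $\operatorname{tr}(P_kP)=(\alpha^2+o(1))d$,
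$$\mathbb E_O\|P_kOr_m\|^2=\alpha^2\kappa^2\|v_m\|^2+(1-\alpha^2)\sigma^2d/n+o(d/n).$$
Apply (F1) to each of the two uniform directions. With probability tending to one, the fluctuations of $\|P_kOr_m\|$ are $O(\sqrt{\log N/n})=o(\sqrt{d/n})$ for all $k$.

Condition on such an $O$. The false points are independent, and their signed scaled scores have variance
$$\frac n{\sigma^4}\,s_k(Or_m)^2=\chi(\tau_2)\coth^2\tau_2+o(1).$$
Write each false signal as a normalized Gaussian vector. Its signed scaled score then differs from a centered Gaussian of the same variance by $o(\sqrt\ell)$, except with probability $O(N^{-2})$.

By (5.13), each false point exceeds $t_m$ with probability at least $N^{-\rho/\chi(\tau_2)-o(1)}$. Since $\chi(\tau_2)>\rho$ and $N_f=N^{1-o(1)}$, some false point does so with probability tending to one. The actual run therefore makes an error by iteration $m+1$. Letting $\tau_1$ and $\tau_2$ approach $\tau_*$ proves part (a). □

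## VI. Conclusion

The subspace dimension does not limit greedy neighbor recovery from noisy data. For large clusters and fixed noise level, OMP and GOMP recover order $\sqrt{nd}/\log N$ true neighbors, and (3.4) gives the exact horizon in high dimension. The constants in Theorem 3.1 are not optimized, and the sharp constant in Theorem 3.3 concerns one target with fixed $p$. We have not analyzed the spectral clustering step. Whether a growing batch size changes the horizon remains open.

## Appendix

### A. Proof of Lemma 5.1

Let $z$ be standard Gaussian in $\mathbb R^d$. The events $|z_1|\ge\sqrt\ell/2$ and $\sum_{i\ge2}z_i^2\le2d$ are independent, and their joint probability is at least $ce^{-\ell/2}$. Since $\ell\le d$, together they imply $|z_1|/\|z\|\ge\frac13\sqrt{\ell/d}$.

Fix $\Lambda$ and condition on the target and the points in $\Lambda$. The noise contribution to a score is symmetric. Hence each of the at least $N_t/2$ remaining true points reaches $t(r_\Lambda)$ independently, with probability at least $c\sqrt{H/N_t}$.

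For $N_t\ge CH$, the expected count is at least $8H$. By Chernoff's bound, the count is at least $4H\ge p$, except with probability $e^{-H}$. Sum over the admissible sets. □

### B. Proof of Lemma 5.2

Choose $c_0$ small first, and then $c$. Note that $\gamma\ge\max\{\mu,\eta,\sqrt{D/n}\}$. If $H>c_0d$, then
$$\eta\ge\sigma^2\sqrt{d/n}+H/\sqrt{nd}\ge2\sigma\sqrt{H/n}.$$
Whether or not $H>c_0d$, the ratio $H/n$ is therefore small and $\sigma\sqrt{(d+H)/n}\le2\eta$. Put $\omega=1+H/d$. Each uniform estimate below fails with probability at most $Ce^{-\lambda}$.

*(i) Removing the false neighbors.* Let $X_f+G_f$ be the matrix of false points in $\Lambda$, split into signal and noise, and let $Q$ be its range. Apply (F2) to the at most $N^F$ false index sets. We obtain $\|G_f\|\le2\sigma$ and $\|PG_f\|\le C\sigma\sqrt{D/n}$. Moreover, the component of $G_f$ orthogonal to the range of $X_f$ has least singular value at least $\sigma/2$.

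For $q=(X_f+G_f)u$, it follows that $\sigma\|u\|\le2\|q\|$ and $\|X_fu\|\le5\|q\|$. In case (b) this gives
$$\|PP_Q\|\le C(\mu+\sqrt{D/n})\le1/2.\tag{B.1}$$
In case (a), $Q=\{0\}$.

Let $V=S+Q$, and let $P'$ project onto $V\cap Q^\perp$. Let $X+G$ have as columns the target and the true points in $\Lambda$. Define
$$[a_0,A]=P'(X+G),\qquad [b_0,B]=(I-P_V)G.$$
Let $w$ hold the least-squares coefficients of the true points. Then $r=r'+r''$, where $r'=a_0-Aw$ and $r''=b_0-Bw$, and
$$A^Tr'+B^Tr''=0.\tag{B.2}$$
We can write $r'=x-P_Qx$ with $x\in S$ and $\|x\|\le2\|r'\|$. Since $\langle x,Pr\rangle=\|r'\|^2$,
$$\|r'\|\le2\|Pr\|.\tag{B.3}$$

*(ii) Uniform matrix estimates.* Condition on the false points and apply (F2) and (F3) with $u=H$. For all admissible sets:

- The singular values of $[b_0,B]$ lie in $[\sigma/2,2\sigma]$.
- The projection of $b_0$ onto the range of $B$ has norm $\pi_0\le C\sigma\sqrt{H/n}$.
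- We have $\|P'G\|\le C\eta$, and hence $1/2\le\|a_0\|\le2$ and $\|A\|\le C\sqrt\omega$.
- If $H\le c_0d$, the least singular value of $X$ is at least $1/2$, so that of $[a_0,A]$ is at least $1/4$.

*(iii) The residual retains signal.* We claim that
$$\sigma(1+\sqrt\omega\,\|w\|)\le C\Gamma\|r'\|.\tag{B.4}$$
If $H\le c_0d$, this follows from $\|r'\|\ge\frac14\sqrt{1+\|w\|^2}$ and $\omega\le2$.

Otherwise $\sigma+\omega/\sigma\le C\Gamma$ and $\pi_0\le C\eta\sigma/\sqrt\omega$. Put $s=\|Bw\|\asymp\sigma\|w\|$. Pairing (B.2) with $w$ gives
$$2\|r'\|\ge\langle a_0,r'\rangle=\|r'\|^2+s^2-\langle Bw,b_0\rangle\ge\|r'\|^2+s^2-s\pi_0.\tag{B.5}$$

Suppose first that $\|r'\|\ge1/4$. By (B.5), $s^2-s\pi_0\le1$, so $s\le1+\pi_0$. Then $\sigma+\sqrt\omega\,s\le C(\sigma+\sqrt\omega)\le C\Gamma$, which proves (B.4).

Suppose instead that $\|r'\|<1/4$. Then $\|Aw\|\ge1/4$, so $s\ge\sigma/(C\sqrt\omega)\ge2\pi_0$. Now (B.5) gives $s^2\le4\|r'\|$, and
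$$\sigma+\sqrt\omega\,s\le C\sqrt\omega\,s\le C(\omega/\sigma)s^2\le C\Gamma\|r'\|.$$
This proves (B.4). In particular, $r'\ne0$ and $\|r''\|\le C\Gamma\|r'\|$. With $Q=\{0\}$, this is part (a).

*(iv) Projection onto false subspaces.* Apply (F2) twice more to obtain
$$\|P_kb_0\|\le C\sigma\sqrt{\frac{d_k+(F+1)\lambda}{n}},\qquad \|P_kB\|\le C\sigma\sqrt{\frac{d_k+H}{n}}.$$
The first estimate needs a union bound only over $k$ and the false indices, because $b_0$ does not depend on the true indices. By (B.4),
$$\|P_kr''\|/\sqrt{d_k}\le C\Gamma\sqrt{D/(nd_{\min})}\,\|r'\|.$$
The representation $r'=x-P_Qx$ and (B.1) give $\|P_kr'\|\le C(\mu+\sqrt{D/n})\|r'\|$. Finally, $\sigma\|r\|/\sqrt n\le C\eta\|r'\|/\sqrt d$. These three bounds and (B.3) prove part (b). □

### C. Proof of Lemma 5.3

Part (i) follows from (F2), a union bound, and $d+H=o(n)$.

For (ii), condition on $y_0$. The variables $\sqrt d\langle a_j,u\rangle$ and $\zeta_j$ are independent and sub-Gaussian with variance proxy $1+o(1)$. For fixed $0<\beta<1/2$, it follows that $\mathbb E\exp\{\beta(d\langle a_j,u\rangle^2+\zeta_j^2)\}\le C_\beta$.

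Apply Chernoff's bound to all sets of size $s\le K$ and all $u$ in an $\varepsilon$-net of the unit sphere of $S$. Except with probability $1/N$, every such sum is at most
$$\beta^{-1}\big[s\log(eN_t/s)+s\log C_\beta+d\log(3/\varepsilon)+2\log N\big].$$
The bracket is $s\ell+o(\sqrt{nd})$ uniformly, because $K\log(e\sqrt{nd}/K)=o(\sqrt{nd})$. Passing from the net to the sphere costs a factor $(1-\varepsilon)^{-2}$. Let $\beta\uparrow1/2$ and $\varepsilon\downarrow0$ slowly.

For (iii), we use sample compression [17]. For each set $\Lambda$ of $K$ true indices, run GOMP on $\Lambda$ alone. Let $\mathcal C_\Lambda$ be the set of vectors whose scaled scores never exceed the thresholds of that run.

If $\Lambda$ is the output of the restricted run, the two runs agree, and all other true points lie in $\mathcal C_\Lambda$. For fixed $\Lambda$, these points are independent of $\mathcal C_\Lambda$. So the probability that the output's complement $\mathcal C_\Lambda^c$ has mass above $2H/N_t$, under the law of a true point, is at most
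$$\binom{N_t}{K}\Big(1-\frac{2H}{N_t}\Big)^{N_t-K}\le e^{-\lambda}.$$
Finally, $2H/N_t=e^{-(1+o(1))\ell}$. □

### D. Proof of Proposition 4.1

Follow the restricted run, and let $S_1$ be the false subspace. With probability tending to one, the following hold.

- Every noise vector has norm at most $2\sigma$.
- The true signals and the false signals each form a $\sigma$-net of their unit sphere. This holds because $d$ is fixed and $1/\sigma$ is polylogarithmic in $N$.
- We have $\|r_4\|\ge\sigma/2$. This follows from (F2) and a union bound over sets of four true indices.
- We have $\|P_1r_m\|\ge n^{-3/4}\|P^\perp r_m\|$ for $m\le4$. This holds because $P^\perp r_m$ has a uniform direction in $S^\perp\supset S_1$.

We claim that $\|Pr_m\|<\|r_m\|/n$ for some $m\le4$. Suppose this fails for every $m\le3$. Put $u_m=Pr_m/\|Pr_m\|$ and $\varepsilon=n\sigma=n^{-3}$. For true $j$ and $m\le3$,
$$\langle y_j,r_m\rangle/\|Pr_m\|=\langle x_j,u_m\rangle+O(\varepsilon).$$
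By the net property, the next selected point is $\pm u_m+O(\sqrt\varepsilon)$. Earlier selected points have zero score, so their inner products with $u_m$ are $O(\varepsilon)$. By induction, the selected points are orthonormal up to $O(\sqrt\varepsilon)$.

The component $\tilde y$ of the new point $y_j$ orthogonal to the earlier ones is therefore $\pm u_m+O(\sqrt\varepsilon)$. The update $r_{m+1}=r_m-\langle y_j,r_m\rangle\tilde y/\|\tilde y\|^2$ gives $\|Pr_{m+1}\|=O(\sqrt\varepsilon)\|Pr_m\|$. Hence $\|Pr_4\|=O(n^{-6})$, while $\|r_4\|/n\ge n^{-5}/2$. This proves the claim.

At such an $m$, every true score is at most $(1/n+2\sigma)\|r_m\|$. Some false score is at least $(n^{-3/4}/2-2\sigma)\|r_m\|$, which is larger. A false point is therefore selected by iteration $m+1\le5$. □

## References

[1] J.-Y. Wu, L.-C. Huang, W.-H. Li, C.-H. Liu, and R.-H. Gau, "Greedier is better: Selecting multiple neighbors per iteration for sparse subspace clustering," arXiv:2204.02572, 2022. A later version appeared in *TMLR*, 2023. Our comparisons refer to the arXiv version.

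[2] E. Elhamifar and R. Vidal, "Sparse subspace clustering: Algorithm, theory, and applications," *IEEE TPAMI*, 2013.

[3] M. Soltanolkotabi, E. Elhamifar, and E. J. Candès, "Robust subspace clustering," *Ann. Statist.*, 2014.

[4] E. L. Dyer, A. C. Sankaranarayanan, and R. G. Baraniuk, "Greedy feature selection for subspace clustering," *JMLR*, 2013.

[5] C. You, D. P. Robinson, and R. Vidal, "Scalable sparse subspace clustering by orthogonal matching pursuit," *CVPR*, 2016.

[6] J.-Y. Wu et al., "Provable noisy sparse subspace clustering using greedy neighbor selection: A coherence-based perspective," arXiv:2002.00401, 2020.

[7] M. Tschannen and H. Bölcskei, "Noisy subspace clustering via matching pursuits," *IEEE Trans. Inf. Theory*, 2018.

[8] J. Wang, S. Kwon, and B. Shim, "Generalized orthogonal matching pursuit," *IEEE Trans. Signal Process.*, 2012.

[9] R. Heckel and H. Bölcskei, "Robust subspace clustering via thresholding," *IEEE Trans. Inf. Theory*, 2015.

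[10] D. Park, C. Caramanis, and S. Sanghavi, "Greedy subspace clustering," *NIPS*, 2014.

[11] C. M. Bishop, "Training with noise is equivalent to Tikhonov regularization," *Neural Computation*, 1995.

[12] T. T. Cai and L. Wang, "Orthogonal matching pursuit for sparse signal recovery with noise," *IEEE Trans. Inf. Theory*, 2011.

[13] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.

[14] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NIPS*, 2011.

[15] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. AMS*, 1955.

[16] R. Latała and K. Oleszkiewicz, "Gaussian measures of dilatations of convex symmetric sets," *Ann. Probab.*, vol. 27, pp. 1922–1938, 1999.

[17] N. Littlestone and M. Warmuth, "Relating data compression and learnability," technical report, 1986.
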